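# Connected nearest neighbor graphs without the logarithm: a minimal neighborhood rule for subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding-based subspace clustering (TSC) needs a connected nearest neighbor graph on each subspace. For $n$ points in a subspace of fixed dimension $d$, a common number of neighbors must grow like $\log n$. We show that a data-driven choice removes this growth. Each point collects nearest neighbors until it is a nonnegative combination of them. For uniform data this takes at most $2d-1$ neighbors on average. We prove that the resulting graph is connected with probability $1-O(n^{-\gamma})$ for every $\gamma$, uniformly in $d$, for all densities bounded above and below. The rule is minimal: in fixed dimension, cutting it short at any fixed fraction of the points produces linearly many components. As a consequence, a parameter-free variant of TSC has zero clustering error with no upper bound on $n$ in terms of $d$.

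## 1. Introduction

Consider a set $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_L$ of $N$ unit vectors in $\mathbb R^m$, where $\mathcal X_\ell$ consists of $n_\ell$ points of a $d_\ell$-dimensional subspace $S_\ell$. The task in subspace clustering is to recover the sets $\mathcal X_\ell$ from $\mathcal X$ alone [3]. TSC [2] joins each point to its $q$ nearest neighbors in angle and applies spectral clustering [4]. It makes no error if no edge joins different subspaces and each $\mathcal X_\ell$ induces a connected graph.

Heckel, Agustsson, and Bölcskei [1] let each point choose its own $q$, namely the first $q$ for which it lies in the linear span of its $q$ nearest neighbors. Their guarantee requires $d_\ell\ge c_2\log n_\ell$, the counterpart of $q\ge c_2\log n_\ell$ for TSC. With the value $c_2=6(12\pi)^{d_{\max}-1}$ given in [2], the first condition is never met. Some restriction is needed, since in fixed dimension a common $q$ must be of order $\log n$ [5, 6]. With a common radius, the threshold is mean degree $\log n$ in every dimension [7]. The sparser construction in [8] guarantees only a giant component. The analysis in [1] thus leaves open whether choosing neighborhoods from the data has any advantage.

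Adaptive rules have also been studied for sensor networks. Cone-based rules [9] wait until every direction is within a fixed acute angle of a neighbor. They can guarantee connectivity, but need exponentially many neighbors in the dimension. The weaker rule of waiting until a point lies in the convex hull of its neighbors is analyzed in two dimensions in [10] and used for localization in [11]. The connectivity proofs in [10] rely on a connected boundary or on crossing edges. Neither is available on the unit sphere of $\mathbb R^d$ for $d\ge4$, and there the deterministic statement is false. Sparse subspace clustering has a similar obstruction at $d=4$ [12], which [13] avoids by merging components afterwards.

**Contributions:** We replace the linear span in [1] by the nonnegative span. We prove that this gives a connected graph with $O(d)$ neighbors per point on average, for all dimensions and sample sizes. We also prove that the rule cannot be shortened. The main difficulty is that a new point can destroy edges, so the usual sprinkling argument does not apply. We replace it by a comparison between data points and an independent ghost sample.

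**Notation:** For unit vectors, $\theta(x,y)=\arccos|\langle x,y\rangle|$, and "nearest" always refers to $\theta$. The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$, and densities are taken with respect to its uniform probability measure. We write $\mathrm{Bin}(q,p)$ for a binomial variable and $\log$ for the natural logarithm.

## 2. The conic TSC algorithm

We say that a set $F$ *surrounds* $x$ if
$$
x=\sum_{y\in F}c_y\,\mathrm{sgn}(\langle x,y\rangle)\,y\qquad\text{with all }c_y\ge0 .
$$
This can be tested by nonnegative least squares.

**Conic TSC algorithm.** Given $\mathcal X$, do the following.

**Step 1:** For each $x_j$, let $q_j$ be the smallest $q$ such that the $q$ nearest neighbors of $x_j$ surround it. If there is no such $q$, put $q_j=N-1$. We say that $x_j$ *selects* its $q_j$ nearest neighbors.

**Step 2:** Put $W_{ij}=e^{-2\theta(x_i,x_j)}$ if $x_j$ selects $x_i$, and $W_{ij}=0$ otherwise. Let $G$ be the graph with adjacency matrix $W+W^T$.

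**Step 3:** Let $\hat L$ be the dimension of the null space of the normalized Laplacian of $G$.

**Step 4:** Run normalized spectral clustering with $\hat L$ clusters.

Steps 3 and 4 return the connected components of $G$ [4], so any positive weights would do in Step 2. The rule has two basic properties.

**(P1)** A point $x$ selects $y$ exactly when the points preceding $y$ do not surround $x$. Hence, if $x$ selects $y$ in some data set, it also does so in every subset containing both.

**(P2)** For data in general position in $\mathbb R^d$, at least $d$ of the coefficients $c_y$ are nonzero. Hence each point selects at least $d$ neighbors, or all of them.

The idea behind Step 1 is that an extreme point of a small group is never surrounded by that group, so it keeps looking. This excludes small components, but not large ones. On a torus $\{(a\cos\phi,a\sin\phi,b\cos\psi,b\sin\psi)\}\subset\mathbb S^3$, the four neighbors of a point $x$ in a grid of step $\delta$ sum to $(2+2\cos\delta)x$. Fine grids on two such tori therefore give a disconnected graph. The four neighbors are linearly independent, so this survives small perturbations. The proof of connectivity must use the randomness of the data.

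## 3. Analytical performance results

Our main result concerns a single subspace.

**Theorem 1.** *For every $K\ge1$ and $\gamma>0$ there is a constant $C$ such that the following holds for all $d\ge2$ and $n\ge2$. Let $x_1,\dots,x_n$ be i.i.d. on $\mathbb S^{d-1}$ with a density between $1/K$ and $K$. Then*
$$
\mathbb E[q_j]\le K^2(2d-1)\qquad\text{and}\qquad \mathrm P[G\text{ is connected}]\ge1-Cn^{-\gamma}.
$$

The constant $C$ does not depend on $d$, and the density need not be continuous. For uniform data, the rule uses fewer than twice as many neighbors on average as the rule in [1].

One may ask whether less would suffice. A *stopping rule* looks at a point and its nearest neighbors in order, and decides after each neighbor whether to stop. We require it to be measurable and invariant under orthogonal maps and sign changes. It may depend on $n$.

**Theorem 2.** *Fix $d\ge3$ and $\epsilon>0$, and let the $n$ points be uniform on $\mathbb S^{d-1}$. Suppose a stopping rule selects $q_j'$ neighbors, where $q_j'\le q_j$ always and $\mathrm P[q_j'<q_j]\ge\epsilon$. Then, with probability tending to one as $n\to\infty$, its graph has at least $cn$ components, where $c=c(d,\epsilon)>0$.*

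Theorem 2 applies to the rule of [1] with $\tau=0$, which has $q_j'=d$. It also applies to conic TSC with $q_j$ capped at any constant.

We now return to several subspaces. As in [1], let $\mathrm{aff}(S_\ell,S_{\ell'})=\|U_\ell^TU_{\ell'}\|_F/\sqrt{\min(d_\ell,d_{\ell'})}$, where $U_\ell$ is an orthonormal basis of $S_\ell$.

**Theorem 3.** *Let the sets $\mathcal X_\ell$ be independent, each consisting of i.i.d. points on the unit sphere of $S_\ell$ with a density between $1/K$ and $K$, and let $d_\ell\ge2$. Assume one of the following.*

*(i) $K=1$, $n_\ell\ge6d_\ell$ for all $\ell$, and all affinities between distinct subspaces are at most $1/(5\log N)$.*

*(ii) All principal angles between distinct subspaces are at least $\phi>0$, and $n_\ell(2\phi/\pi)^{d_\ell-1}\ge140K^3(d_\ell+\log N)$ for all $\ell$.*

*Then, for every $\gamma>0$, conic TSC returns the sets $\mathcal X_\ell$ with probability at least $1-4/N-C(K,\gamma)\sum_\ell n_\ell^{-\gamma}$.*

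Case (i) has the hypotheses of [1, Theorem 1], with a weaker affinity condition and without $d_\ell\ge c_2\log n_\ell$. Case (ii) covers every fixed arrangement of subspaces that pairwise meet only at the origin, once the $n_\ell$ are large and comparable.

The rule also tolerates near-duplicate points, which split a $q$-nearest neighbor graph as soon as every group has more than $q$ members.

**Proposition 1.** *Let $z_1,\dots,z_n$, $n\ge2$, be unit vectors whose pairwise angles are distinct and lie in $(0,\pi/2)$. Suppose their graph $G$ is connected. There is $\epsilon>0$ such that the graph stays connected when each $z_i$ is replaced by any nonempty finite set of pairwise nonparallel unit vectors within angle $\epsilon$ of $z_i$.*

All results concern noiseless data. Theorem 2 does not cover rules that stop earlier at some points and later at others. We do not know whether such a rule can connect the graph with $o(d)$ neighbors on average for all $n$.

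## 4. Proofs

Theorem 1 is proved in Sections 4.1–4.4. We first reduce connectivity to showing that the components of a slightly thinned graph have large interfaces. We then verify this separately in low and in high dimension.

### 4.1. Preliminaries

Put $D=d-1$ and $\lambda=\log n$. An event is *negligible* if its probability is $O(n^{-\gamma})$ for every $\gamma$. In the proof of Theorem 1, $n$ is large and all asymptotic statements are uniform in $d$. Almost surely the data are in general position, without ties.

We identify $x$ with $-x$, so that $\theta$ is a metric on the projective space $\mathbb P$. Let $\sigma$ be its uniform measure and $\mu$ the law of a data point, so that $\sigma/K\le\mu\le K\sigma$. A ball $B(x,t)$ has $\sigma$-measure $v(t)=c_D\int_0^t\sin^{D-1}s\,ds$. For $D\ge2$ we have $1\le c_D\le\sqrt{2D/\pi}$, the function $v$ is convex on $[0,\pi/2]$, and
$$
v(at)\le a^Dv(t)\quad(a\ge1),\qquad\text{hence}\qquad v(t)\ge(2t/\pi)^D,\tag{1}
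$$
$$
v(t)/\sin^Dt\ \text{ is increasing, with values in }[1/D,1],\tag{2}
$$
$$
v'(t)/v(t)\le4\sqrt D+8D\cot t.\tag{3}
$$
Here (1) follows from $\sin as\le a\sin s$, and also holds for $D=1$. The ratio in (2) equals $c_D\int_0^1s^{D-1}(1-s^2\sin^2t)^{-1/2}ds$. For (3), let $0\le s\le(2\sqrt D+4D\cot t)^{-1}$. Then $\sin(t-s)/\sin t\ge1-s^2/2-s\cot t\ge1-1/(2D)$, so $v'(t-s)\ge v'(t)/2$. Integrating over $s$ gives (3).

**Lemma 1.** *The $q$ nearest neighbors of a data point fail to surround it with probability at most $\mathrm P[\mathrm{Bin}(q,1/(2K^2))<d]$. Moreover, $\mathbb E[q_j]\le K^2(2d-1)$.*

*Proof.* Write a sign-aligned neighbor of $x$ as $x\cos\theta_i+u_i\sin\theta_i$, where its *direction* $u_i$ is a unit vector orthogonal to $x$. The neighbors surround $x$ exactly when $0\in\mathrm{conv}\{u_i\}$. Given $x$ and the distances, the directions are independent with densities at least $K^{-2}$. We may therefore mark each one independently with probability $K^{-2}$ so that the marked directions are i.i.d. uniform.

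By Wendel's theorem [14], $q$ uniform directions in $\mathbb R^D$ miss the origin in their convex hull with probability $\mathrm P[\mathrm{Bin}(q-1,1/2)<D]$. The number of marked directions needed is thus one plus the waiting time for $D$ heads of a fair coin. It has mean $2d-1$ and is dominated by the waiting time for $d$ heads. Both claims follow. ∎

Two cases of Theorem 1 are immediate. If $d\ge n/2$, all degrees are at least $n/2$ by (P2). If $d=2$, then $\mathbb P$ is a circle of length $\pi$. Consecutive points are adjacent whenever the arc between them is shorter than $\pi/2$, which fails for at most one arc. From now on, $3\le d<n/2$.

### 4.2. Merging components with a ghost sample

Merging large components by adding a few random points is the sprinkling method; see [15]. To handle the loss of edges, we combine it with the symmetrization of [16].

Fix integers $k\ge1$ and $1\le b\le n/3$. Let $X=\{x_1,\dots,x_n\}$, and add $b$ independent points from $\mu$, called *ghosts*, to obtain $X^+$. Put $Y=\{x_1,\dots,x_{n-b}\}$ and $Z=X^+\setminus Y$, so that $|Z|=2b$. Let $G^+$ be the graph of $X^+$, and let $H$ be its subgraph induced on $Y$. By (P1), every edge of $G^+$ between points of $X$ is an edge of $G$.

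For $y\in\mathbb P$, let $\mathcal N(y)$ be the set of its $k$ nearest points in $Y$. A *split* is a partition of $Y$ into two nonempty unions $A_1,A_2$ of components of $H$. Its *order* is the smaller of the two numbers of components. Its *interface* is
$$
\partial=\{y\in\mathbb P:\mathcal N(y)\text{ meets both }A_1\text{ and }A_2\}.
$$
Call $X^+$ *good* if

- **(a)** every $z\in Z$ selects all of $\mathcal N(z)$ in $X^+$, and
- **(b)** every split of order $j$ satisfies $b\,\mu(\partial)\ge j\lambda^2$.

**Lemma 2.** *The event that $X^+$ is good and $G$ is disconnected is negligible.*

*Proof.* Let $A_1$ consist of the points of $Y$ in the component of $G$ containing $x_1$, and let $A_2=Y\setminus A_1$. These sets, and hence $\partial$, depend only on $X$. Given $X$, the number of ghosts in $\partial$ is binomial with mean $b\mu(\partial)$. The event that this mean is at least $\lambda^2$ and the number is below half the mean has probability at most $e^{-\lambda^2/8}$. We discard it.

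Suppose $X^+$ is good and $G$ is disconnected. By (a), each point of $X\setminus Y$ has a neighbor in $Y$, so $A_2\ne\emptyset$. As $H\subseteq G$, the pair $A_1,A_2$ is a split, of order $j$, say. No point of $X\setminus Y$ lies in $\partial$, since by (a) it would join $A_1$ to $A_2$ in $G$. So $\partial$ contains at least $j\lambda^2/2$ points of $Z$, and all points of $Z$ in $\partial$ are ghosts.

Now condition instead on $Y$ and on the unordered set $Z$. This fixes $H$, its splits, and their interfaces. The ghosts form a uniformly random half of $Z$. There are at most $n^j$ splits of order $j$. The probability that some split has the stated property is therefore at most $\sum_{j\ge1}n^j2^{-j\lambda^2/2}$, which is negligible. ∎

To bound interfaces from below, let $\theta_i(y)$ be the distance from $y$ to its $i$th nearest point in $Y$. For parameters $\delta,r_0>0$, put
$$
\mathcal B=\{y:\theta_{k+1}(y)-\theta_1(y)\le2\delta\},\qquad\mathcal C=\{y:\theta_{k+1}(y)\le r_0\}.
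$$
If $y\notin\mathcal C$, then $Y\cap B(y,r_0)\subseteq\mathcal N(y)$.

**Lemma 3.** *Fix $Y$ and a split. Let $(y,y')$ be a random pair with a rotation-invariant law and $\theta(y,y')\le T\delta$, where $T$ is an integer. Then*
$$
\mathrm P[\mathcal N(y)\cup\mathcal N(y')\text{ meets both }A_1\text{ and }A_2]\le(T+1)\big(\sigma(\partial)+\sigma(\mathcal B)\big).
$$

*Proof.* Divide a shortest geodesic from $y$ to $y'$ into $T$ equal parts by points $y_0,\dots,y_T$. Each $y_i$ is uniform on $\mathbb P$. Let $w$ be the point of $Y$ nearest to $y_i$. Every point at least as close to $y_{i+1}$ as $w$ lies within $\theta_1(y_i)+2\delta$ of $y_i$. If $y_i\notin\mathcal B$, there are at most $k$ such points, so $w\in\mathcal N(y_i)\cap\mathcal N(y_{i+1})$. Hence, if no $y_i$ lies in $\partial\cup\mathcal B$, all the sets $\mathcal N(y_i)$ lie on the same side. ∎

### 4.3. Low dimension: $d\le\lambda^{0.9}$

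In this range $\lambda^{O(d)}=n^{o(1)}$. Take $k=2$ and $b=\lceil n^{0.45}\rceil$, and set
$$
v(r)=\lambda^2/n,\qquad\rho=\lambda^{10}r,\qquad M=\lceil\lambda\rceil,\qquad\kappa=M^2\lambda^{-10}.
$$
By (1), $\rho\to0$. We show that every component of $H$ comes close to every point of $\mathbb P$. This step is related to the use of the maximum principle for balanced random walks in [17].

**Short edges.** By Lemma 1 and Chernoff bounds, outside a negligible event each point of $X^+$ is surrounded by its $\lfloor\lambda^{3/2}\rfloor$ nearest neighbors, and these lie within distance $r$. So each point is surrounded by the points it selects, and all edges have length at most $r$.

**No flat paths.** A *flat path* is a sequence of distinct points $w_0,\dots,w_M\in X^+$, with consecutive distances at most $r$, such that $|\langle w_i,u\rangle|\le\kappa r$ for all $i$ and some unit vector $u\perp w_0$. We claim that its existence is negligible.

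Given $w_0$, replace $u$ by a point of a $(\kappa/M)$-net, which has size $(3M/\kappa)^D=n^{o(1)}$. This changes the bound to $2\kappa r$. Given $w_{i-1}$, project $B(w_{i-1},r)$ orthogonally onto $w_{i-1}^\perp$. The image is a Euclidean $D$-ball, and the projected measure is within a factor $2$ of uniform. The admissible $w_i$ project into a central slab of relative half-width at most $16\kappa$, which occupies at most a fraction $16\kappa D$ of the ball. They therefore have $\sigma$-measure at most $32\kappa Dv(r)$. The expected number of flat paths is at most
$$
n^{1+o(1)}\big(64K\kappa D\lambda^2\big)^M\le n^{1+o(1)}\big(128K\lambda^{-5}\big)^M,
$$
which proves the claim.

Let $\mathcal S$ be the event that the points of $Z$ are more than $10\rho$ apart. Assume $\mathcal S$, short edges, and no flat paths. Condition (a) then follows from (P2).

**Components are dense.** Let $A$ be a component of $H$, and let $\Omega$ be the set of points at distance at least $3\rho$ from $Z$. As $D\ge2$, the set $\Omega$ is connected. We claim that no $y\in\Omega$ has distance exactly $\rho$ from $A$.

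Suppose otherwise. Let $x\in A$ be nearest to $y$, and write $y=x\cos\rho+u\sin\rho$ with $u\perp x$ a unit vector. For points $w$ near $x$, choose signs so that $\langle w,x\rangle>0$, and put $h(w)=\langle w,u\rangle/\langle w,x\rangle$. Since $w$ is surrounded, $h(w)$ is a convex combination of the values of $h$ at the points it selects. By (P2), the points with positive coefficients span $\mathbb R^d$, so their values cannot all equal $h(w)$. Hence $w$ selects a point at which $h$ is strictly larger.

This gives a path $x=w_0,\dots,w_M$ along which $h$ increases strictly from $0$. It stays within $Mr<\rho$ of $x$, so it avoids $Z$ and lies in $A$. Therefore $\langle w_i,y\rangle\le\cos\rho$, which gives
$$
0\le\langle w_i,u\rangle\le\frac{1-\langle w_i,x\rangle}{\tan\rho}\le\frac{(Mr)^2}{\rho}=\kappa r.
$$
This is a flat path, a contradiction.

By connectedness, the distance to $A$ is either below $\rho$ throughout $\Omega$ or above $\rho$ throughout $\Omega$. In the second case, $A$ is contained in the balls $B(z,3\rho)$, $z\in Z$. Take one that meets $A$, and let $x$ be the point of $A$ in it farthest from $z$. The points $w_i$ selected by $x$ lie in $(A\cap B(z,3\rho))\cup\{z\}$. With signs aligned, $\langle w_i,z\rangle\ge\langle x,z\rangle>0$. In $x=\sum c_iw_i$ we have $\sum c_i>1$ by the strict triangle inequality. Taking inner products with $z$ gives a contradiction.

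So every component meets every ball of radius $4\rho$. Averaging over the center of the ball shows that $H$ has at most $nv(4\rho)=n^{o(1)}$ components.

**Interfaces are large.** Take $\delta=rn^{-0.3}$ and $v(r_0)=n^{-1.1}$, and put $\mathcal B'=\mathcal B\cup\{y:\theta_1(y)>r\}$. By convexity and (1), a shell of width $2\delta$ and inner radius at most $r$ has measure at most $v(r+2\delta)-v(r)=n^{-1.3+o(1)}$. Counting triples of points gives
$$
\mathbb E\,\sigma(\mathcal B')\le n^{-0.6+o(1)},\qquad\mathbb E\,\sigma(\mathcal C)\le K^3n^{-0.3}.
$$
Whether $y$ belongs to either set depends only on the points within $2r$ of $y$. Changing one point of $Y$ thus changes either measure by at most $2v(2r)=n^{-1+o(1)}$. By McDiarmid's inequality, outside a negligible event,
$$
\sigma(\mathcal B)\le2n^{-0.45},\qquad\sigma(\mathcal C)\le2K^3n^{-0.3}.
$$

Fix a split. Let $y$ be uniform on $\mathbb P$ and $y'$ uniform on $B(y,5\rho)$. The set $\mathcal N(y)$ meets one side, and the other side has a point $w$ within $4\rho$ of $y$. With probability $v(r_0)/v(5\rho)\ge n^{-0.1-o(1)}$ we have $y'\in B(w,r_0)$. In that case $w\in\mathcal N(y')$ unless $y'\in\mathcal C$. Lemma 3 with $T=\lceil5\rho/\delta\rceil=n^{0.3+o(1)}$ now gives $\sigma(\partial)\ge n^{-0.4-o(1)}$. Hence $b\mu(\partial)\ge n^{0.05-o(1)}$. Every split has order at most $n^{o(1)}$, so (b) holds.

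By Lemma 2, the event that $\mathcal S$ holds and $G$ is disconnected is negligible. It remains to remove $\mathcal S$. Outside a negligible event, each point of $X$ has at most $n^{0.05}$ others within $10\rho$. Condition on such an unordered set $X$, which determines whether $G$ is connected. A given pair in $Z$ is then within $10\rho$ with probability at most $2n^{-0.95}$. There are $O(n^{0.9})$ pairs, so $\mathcal S$ has conditional probability at least $1/2$. Thus the event that $G$ is disconnected is itself negligible.

### 4.4. High dimension: $d>\lambda^{0.9}$

Here we use only that each point selects at least $d$ neighbors. Put
$$
k=\lfloor d/2\rfloor,\qquad Q=e^{\lambda^{0.3}},\qquad b=\lfloor n/Q\rfloor,\qquad s_0=e^{\sqrt\lambda}.
$$
For any constant $C$, a probability bounded by $(C/Q)^k$ is negligible.

Given the unordered set $X^+$, the set $Z$ is a uniformly random subset. A given point has $k$ or more of its $d$ nearest neighbors in $Z$ with probability at most $2^d(2/Q)^k$. So, outside a negligible event, (a) holds and $H$ contains the $k$-nearest neighbor graph of $Y$.

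**Components are large.** We claim that every component of this $k$-nearest neighbor graph has at least $\max(k,s_0)$ points, outside a negligible event. Only the case $k<s_0$ needs proof.

Put $\Delta=d\lambda^{0.2}\in[\lambda^{1.1},e^{2\sqrt\lambda}]$, and define $r$ by $v(r)=\Delta/n$. Call two points *close* if their distance is at most $r$. Outside a negligible event, each point of $Y$ is close to between $k$ and $2K\Delta$ others.

By (2), $\sin^Dr\le Dv(r)\le n^{-1/2}$. Hence $D\cos^2r\ge\frac12\min(D,\lambda)\ge\lambda^{0.9}/4$. Define $r_1$ by $\cos r_1=\cos r/\cos(r/4)$. Then $r_1\ge r/2$ and $\sin^2r_1\le(1-\frac1{16}\cos^2r)\sin^2r$. Using (2) again,
$$
v(r/2)\le v(r_1)\le g\,v(r),\qquad g=e^{-\lambda^{0.9}/128}.
$$
If $\theta(x,y)>r/2$, then $\|x\pm y\|\le2\cos(r/4)$. A point close to both $x$ and $y$ then lies within $r_1$ of the direction of $x+y$ or of $x-y$. Such points have $\sigma$-measure at most $2gv(r)$.

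Put $t=\lceil\sqrt\lambda\rceil$. The probability that some point has $t$ others within $r/2$ is at most $n(K\Delta g)^t$, which is negligible. We exclude this event.

Suppose a component has $s$ points, where $k<s<s_0$. Order them so that each point after the first is close to an earlier one. The component contains at least $sk/2$ close pairs. Hence at least $s(k/2-t)/(2K\Delta)\ge s\lambda^{-1/4}$ of its points are close to more than $t$ earlier points. Each of these is close to two earlier points that are more than $r/2$ apart.

Specify for each point the one or two earlier points involved, and expose the points in order. The expected number of such sequences is at most
$$
n\,(2s^2K\Delta)^s\,g^{s\lambda^{-1/4}}\le n\exp\!\big(s\,[O(\sqrt\lambda)-\lambda^{0.65}/128]\big).
$$
The sum over $k<s<s_0$ is negligible, which proves the claim. In particular, every component of $H$ has at least $\sqrt{ks_0}$ points.

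**Interfaces are large.** Take $\delta=1/(\sqrt d\,Q^2)$ and $v(r_0)=k/(nQ)$. Then $\mathbb E\,\sigma(\mathcal C)\le(eK/Q)^k$.

For $a\ge r_0$ we have $\sin^Da\ge v(a)\ge n^{-2}$, so $\cot^2a\le(4\lambda/D)e^{4\lambda/D}$. By (3), $v'(a)/v(a)\le\sqrt d\,Q$. Given $\theta_{k+1}(y)=a$, the $k$ nearer points are i.i.d. from $\mu$ conditioned on $B(y,a)$. Each lies within $2\delta$ of the boundary with probability at most $2K^2\delta v'(a)/v(a)\le2K^2/Q$. Hence $\mathbb E\,\sigma(\mathcal B\setminus\mathcal C)\le(2K^2/Q)^k$. By Markov's inequality, $\sigma(\mathcal B\cup\mathcal C)\le n^{-5}$ outside a negligible event.

Fix a split of order $j$, and let $V_i=\{y:\mathcal N(y)\cap A_i\ne\emptyset\}$. Then
$$
|A_i|\,v(r_0)=\int|A_i\cap B(y,r_0)|\,d\sigma(y)\le k\,\sigma(V_i)+n\,\sigma(\mathcal C),
$$
so $\sigma(V_i)\ge|A_i|/(2nQ)$. As $V_1\cup V_2=\mathbb P$, we obtain $\sigma(V_1)\sigma(V_2)\ge j\sqrt{ks_0}/(4nQ)$. Apply Lemma 3 to independent uniform points $y,y'$, with $T+1\le2\sqrt d\,Q^2$. This gives
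$$
b\,\mu(\partial)\ge\frac{j\sqrt{ks_0}}{18K\sqrt d\,Q^4}\ge j\lambda^2.
$$
So (b) holds, and Lemma 2 completes the proof of Theorem 1. ∎

### 4.5. Proof of Theorem 2

We construct an isolated group whose extreme points all stop early. Distances are measured in units of $n^{-1/D}$. Constants depend only on $d$ and $\epsilon$.

**Early stopping.** The directions of the neighbors are i.i.d. uniform. We can therefore choose $q_0,R_0,\beta>0$ such that, with probability at least $\epsilon/2$, a point stops after at most $q_0$ neighbors, all within $R_0$, whose directions have a convex hull at distance at least $\beta$ from the origin. These directions then have inner product at least $\beta$ with some unit vector.

Average over unit vectors and use rotation invariance. It follows that there is $q\le q_0$ with the following property. For every $x$ and every unit vector $u\perp x$, there is a set $\mathcal O(x,u)$ of $q$-tuples in $B(x,R_0)$, of measure at least $cn^{-q}$, such that

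- the rule stops at $x$ if the tuple consists of its $q$ nearest neighbors, and
- all directions in the tuple have inner product at least $\beta/2$ with $u$.

**The core.** Fix $o\in\mathbb P$ and project centrally onto the tangent space at $o$. In this chart, being surrounded means lying in the convex hull. On bounded sets, distances, angles, and normalized volumes are distorted by $o(1)$.

Take a fine net on the unit sphere of $\mathbb R^D$ and dilate it by a large factor $R_1$. We obtain points $p_i$, at least $10R_0$ apart, whose convex hull contains each truncated cone
$$
\{p_i+w:\ \|w\|\le2R_0,\ \langle w,-p_i/R_1\rangle\ge\beta\|w\|/4\},
$$
with all of the cone except its apex in the interior. This persists when the $p_i$ are moved slightly.

A *core* consists of one point near each $p_i$, together with a tuple from its set $\mathcal O$, with $u$ pointing along $-p_i$. Suppose no other point lies within $10R_1$ of $o$. The points near the $p_i$ then select only their own tuples. Every other core point is surrounded by the points near the $p_i$. Since $q'_j\le q_j$, it too selects only core points.

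**The fence.** No outside point selects a core point if each outside point $x$ is surrounded by points within $\theta(o,x)/2$ of it. Consider the following events for $n-O(1)$ uniform points.

1. No point lies within $10R_1$ of $o$.
2. Every location $x$ with $\theta(o,x)\ge R_2$ is surrounded by other points within $\theta(o,x)/2$ of it.
3. At most $t'$ points lie within $2R_2$ of $o$.

The first has probability at least some $c_1>0$. For the second, it suffices that a bounded number of test balls of radius comparable to $R$ are occupied at each dyadic distance $R\ge R_2$. Each is empty with probability at most $e^{-cR^D}$. Choosing $R_2$ and then $t'$ large, all three events hold with probability at least $c_1/3$.

Since $D\ge2$, every $x$ with $10R_1\le\|x\|\le R_2$ lies in the interior of a simplex with vertices in $\{y:\|y\|>10R_1,\ \|y-x\|<\|x\|/3\}$. By compactness, finitely many such simplices cover this annulus, and they still do so after small perturbations. Call such a finite set of vertices a *fence*.

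A core and a fence have a bounded total number $t$ of points, and these configurations have measure at least $cn^{-t}$. So the expected number of $t$-tuples of data points that form a core and a fence, while the remaining points satisfy events 1–3, is at least a positive constant. By event 3, at most $(t+t')^t$ such tuples exist at once. With probability bounded away from zero, therefore, $B(o,2R_1)$ contains a whole component. Integrating over $o$ shows that the expected number of components is at least $cn$.

**Concentration.** With $r$ as in Section 4.3, outside a negligible event all edges have length at most $r$, and each point has $O(\lambda^2)$ others within $r$. Resampling one point then changes $O(\lambda^4)$ edges. By the Efron–Stein inequality, the number of components has variance $O(n\lambda^8)$. Chebyshev's inequality finishes the proof. ∎

### 4.6. Proofs of Theorem 3 and Proposition 1

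*Proof of Theorem 3.* It suffices to show that each point is surrounded by points of its own subspace before any other point appears. The graph $G$ is then the disjoint union of the graphs of the $\mathcal X_\ell$, and Theorem 1 applies to each.

In case (i), fix $x\in\mathcal X_\ell$ and put $q=\lfloor0.4n_\ell\rfloor$. By Lemma 1 and $d_\ell\le n_\ell/6$, its $q$ nearest neighbors in $\mathcal X_\ell$ surround it, except with probability $O(e^{-cn_\ell})$. Another point $y\in\mathcal X_\ell$ has $|\langle x,y\rangle|<0.7/\sqrt{d_\ell}$ with probability at most $0.56$. This follows from $c_D\le\sqrt{2D/\pi}$ for $d_\ell\ge3$, and by direct computation for $d_\ell=2$. So all $q$ neighbors exceed this level, again except with probability $O(e^{-cn_\ell})$.

Now let $y\in\mathcal X_{\ell'}$ with $\ell'\ne\ell$. Put $\alpha=1/(5\log N)$, and let $\sigma_i$ be the singular values of $U_\ell^TU_{\ell'}$. The moment generating function of a uniform unit vector in $\mathbb R^d$ is at most that of a Gaussian vector with covariance $I/d$. Applying this to both $x$ and $y$,
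$$
\mathbb E\,e^{s\langle x,y\rangle}\le\prod_i\Big(1-\frac{s^2\sigma_i^2}{d_\ell d_{\ell'}}\Big)^{-1/2}\le\Big(1-\frac{s^2\alpha^2}{d_\ell}\Big)^{-1/2}.
$$
With $s=\sqrt{3d_\ell}/(2\alpha)$ we get $\mathrm P[|\langle x,y\rangle|\ge0.7/\sqrt{d_\ell}]\le4e^{-0.6/\alpha}=4N^{-3}$. A union bound completes this case.

In case (ii), put $q=\lceil32K^2(d_\ell+\log N)\rceil$. By (1), the expected number of other points of $\mathcal X_\ell$ at angle less than $\phi$ from $x$ is at least $2q$. There are at least $q$ of them, except with probability $N^{-2}$. By Lemma 1, the nearest $q$ surround $x$, except with probability $N^{-2}$. All points of other subspaces are at angle at least $\phi$, and a union bound completes the proof. ∎

*Proof of Proposition 1.* Suppose $z_i$ selects $z_j$, and let $F$ be the set of other original points closer to $z_i$ than $z_j$. These do not surround $z_i$. So there is $u\perp z_i$ such that $h(w)=\langle w,u\rangle/\langle w,z_i\rangle$ is negative on $F$.

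For small $\epsilon$, the function $h$ is larger on the group replacing $z_i$ than on the groups replacing $F$. After perturbing $u$, it has a unique maximizer $x$ in the group of $z_i$. The other points of all these groups cannot surround $x$, since $h(x)$ would be a convex combination of smaller values. Hence $x$ selects its whole group and a point of the group of $z_j$. Every group is thus connected, and every edge of the original graph is represented. ∎
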